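# The Exact Error Law of the Degrees of Freedom Estimate for Homogeneous Penalties, with Applications to Factorial Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Stein-type estimate of the degrees of freedom in penalized least squares with Gaussian errors and a fixed tuning parameter. This estimate is known to be unbiased for the optimism of the fit. We find the exact conditional law of its error for every fixed design, every mean, and every convex positively homogeneous penalty for which solutions exist. The class includes the hierarchical group LASSO without a ridge term. Given that the fit is nonzero, an explicit function of the error is exactly standard normal, and two finite-sample inequalities tie it to the studentized error. The estimate also remains unbiased given the selected model.

For the group LASSO, on the event that the solution is unique, the same results hold for any nonempty set of selected effects, chosen after the model has been seen. We obtain exact confidence intervals for the prediction loss saved by those effects. The error variance may be unknown if there are at least three pure error degrees of freedom.

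We then mark two limits. Asymptotic normality can fail when a ridge penalty is added, and it can fail for the studentized error of the total risk estimate of the group LASSO.

## 1 Introduction

### 1.1 Introduction

Factorial experiments with pair interactions have many parameters and are often fitted by penalization. Let $Y\sim N(\mu,\sigma^2I_n)$ be the response and $\widehat Y$ the fit. The residual sum of squares understates the error on a new replicate of the experiment. Criteria such as Mallows' $C_p$ correct for this through the *realized optimism*
$$W=\langle Y-\mu,\widehat Y\rangle/\sigma^2 .$$
Its expectation is the degrees of freedom of Efron [7]. By Stein's formula [17], the divergence $D$ of a Lipschitz fit satisfies
$$E[W-D]=0. \tag{1.1}$$

Bien, Taylor and Tibshirani [4] used (1.1) for the hierarchical LASSO. Nabipoor Sanjebad [15] proposed a hierarchical group LASSO for factors with several levels, and Theorem 3 of that thesis is (1.1) with a trace expression for $D$. Vaiter et al. [20] gave such formulas for partly smooth penalties and general designs.

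Bellec and Zhang [2] went beyond the mean. For every Lipschitz fit with Jacobian $H$, their second order Stein formula gives
$$E[(W-D)^2]=E[V],\qquad V=\|\widehat Y\|^2/\sigma^2+\operatorname{tr}H^2. \tag{1.2}$$
In [3] they approximated $W-D$ by linear and quadratic functions of the noise. The linear approximation gives a central limit theorem when the first term of $V$ dominates the squared Frobenius norm of $H$ in expectation. For projections of pure noise onto cones, exact formulas and limit theorems are due to McCoy and Tropp [14] and Goldstein, Nourdin and Peccati [9].

For homogeneous penalties, we strengthen (1.1) and (1.2) to an exact distributional statement, with no condition on the design or the mean.

### 1.2 Overview of the paper

Section 2 characterizes the solution along rays of the sample space. It also divides the degrees of freedom of the group LASSO among the selected effects.

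The main result is Theorem 1 in Section 3. Given that the fit is nonzero, it provides a standard normal variable $Z$, independent of the selected model, such that
$$Z\sqrt{V-1}-1\;\le\;W-D\;\le\;\tfrac12Z^2+Z\sqrt{V+\tfrac14Z^2}.$$
It also shows that (1.1) and (1.2) hold conditionally. Corollaries 1 and 2 give the confidence intervals. The counterexamples are in Section 4, and Section 5 relates the method to earlier work.

### 1.3 Basic concepts and definitions

Let $X$ be any fixed $n\times q$ matrix, and consider
$$\hat\phi\in\operatorname*{argmin}_{\phi}\ \tfrac12\|Y-X\phi\|^2+\Omega(\phi),\qquad \widehat Y=X\hat\phi,\qquad r=Y-\widehat Y. \tag{1.3}$$
The tuning parameter is fixed and is absorbed in $\Omega$. We call $\Omega:\mathbb R^q\to[0,\infty]$ *homogeneous* if it is convex, $\Omega(0)=0$, and $\Omega(x\phi)=x\Omega(\phi)$ for $x>0$. We assume throughout that (1.3) has a solution for every response. Infinite values of $\Omega$ encode conic constraints.

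The *group LASSO* [22] has $\Omega(\phi)=\sum_g\lambda_g\|\phi_g\|$, with disjoint groups and $\lambda_g>0$. We write $X_g$ for the columns of group $g$. Unpenalized columns, such as the intercept, are first removed by passing to their orthogonal complement.

We use three standard facts about locally Lipschitz maps [8]. They are differentiable almost everywhere. Two of them have the same derivative almost everywhere on the set where they agree. The injective ones obey the change of variables formula. The standard normal distribution function is $\Phi$.

**Definition 1.** A *radial field* on an open set $O\subseteq\mathbb R^n$ is a locally Lipschitz map $F:O\to\mathbb R^n\setminus\{0\}$ with two properties.

(a) For $y\in O$ and $x>0$, the point $y_x=y+(x-1)F(y)$ lies in $O$, and $F(y_x)=xF(y)$.

(b) Wherever the Jacobian $H$ of $F$ exists, its eigenvalues $h_1,\dots,h_n$ are real and lie in $[0,1]$.

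The set $\{y_x:x>0\}$ is the *ray* through $y$. Since $(y_x)_{x'}=y_{xx'}$, the rays partition $O$. A ray is identified by $y-F(y)$ and $F(y)/\|F(y)\|$. Differentiating (a) at $x=1$ gives $HF=F$, so we may take $h_1=1$.

## 2 Characterization of the solution

### 2.1 The whole fit

**Lemma 1.** *If $\Omega$ is homogeneous, the fit is a radial field on the set where it is nonzero. The residual is constant along rays, and the solutions at $y_x$ are $x$ times the solutions at $y$.*

*Proof.* Let $K=\{v:\langle v,X\phi\rangle\le\Omega(\phi)\text{ for all }\phi\}$, which is closed and convex. By homogeneity, the optimality condition $X^Tr\in\partial\Omega(\hat\phi)$ is equivalent to
$$r\in K,\qquad \langle r,X\hat\phi\rangle=\Omega(\hat\phi).$$
This condition is preserved when $(y,\hat\phi)$ is replaced by $(r+x\widehat Y,x\hat\phi)$.

It also implies $\langle v-r,\widehat Y\rangle\le0$ for all $v\in K$, so $r$ is the projection $\Pi_K(y)$. The fit $y-\Pi_K(y)$ is therefore nonexpansive, and it is the gradient of the convex function $\frac12\operatorname{dist}(y,K)^2$. Its Jacobian is symmetric, with eigenvalues in $[0,1]$. □

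Lemma 1 covers problem (3.2.5) of [15], since the constraints of that problem define a convex cone. It also covers the hierarchical LASSO [4], and the standardized and overlapped group LASSO.

In fact, (3.2.5) is itself a group LASSO in the main effects and interactions. Its objective depends on $\beta^+$ and $\beta^-$ only through their difference, so the hierarchy constraint can always be met by adding a constant to both. The next subsection therefore applies to it as well.

### 2.2 The selected effects

Consider the group LASSO at a response where the solution is unique and has support $S\neq\emptyset$. Let the columns of $Q$ be an orthonormal basis of the orthogonal complement of $\{X_g\hat\phi_g:g\in S\}$. For $A\subseteq S$, define
$$\tau_g=\frac{\|\hat\phi_g\|}{\lambda_g},\qquad C_A=\sum_{g\in A}\tau_g\,Q^TX_gX_g^TQ,\qquad B_A=(I+C_S)^{-1/2}C_A(I+C_S)^{-1/2}.$$

**Lemma 2.** *Fix $\emptyset\ne A\subseteq S$, and let $\mathcal E_S$ be the set of responses with a unique solution of support $S$. There is a smooth radial field $F_A$, defined on an open set containing $\mathcal E_S$, which equals $\sum_{g\in A}X_g\hat\phi_g$ on $\mathcal E_S$.*

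*The set $\mathcal E_S$ is a union of rays, and the residual is constant on each of them. The nonzero eigenvalues of the Jacobian of $F_A$ are $|A|$ ones and the nonzero eigenvalues of $B_A$.*

*Proof.* Put $M_g=X_gX_g^T$. The KKT conditions are $\|X_g^Tr\|\le\lambda_g$ and $\hat\phi_g=\tau_gX_g^Tr$, where $\tau\ge0$ is supported on $I(r)=\{g:\|X_g^Tr\|=\lambda_g\}$. The solutions thus correspond to those $\tau$ for which $\sum_g\tau_gM_gr=y-r$.

A solution with support $S$ is unique exactly when there is no nonzero vector $c$, supported on $I(r)$, with $\sum_gc_gM_gr=0$ and $c_g\ge0$ for $g\notin S$. This condition depends only on $(r,S)$. It implies that the vectors $M_gr$, $g\in S$, are linearly independent.

Let $\mathcal M$ be the set of $r$ for which these vectors are independent and $\|X_g^Tr\|=\lambda_g$ for all $g\in S$. It is a smooth manifold, whose tangent space at $r$ is the orthogonal complement of these vectors. Let $Q$ be an orthonormal basis of that space, and define
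$$\Lambda(r,\tau)=r+\sum_{g\in S}\tau_gM_gr\qquad\text{on }\mathcal M\times(0,\infty)^S .$$
This map is injective. Indeed, $r$ is the projection of $\Lambda(r,\tau)$ onto the convex set $\{v:\|X_g^Tv\|\le\lambda_g,\ g\in S\}$, and $\tau$ is then determined by independence.

The derivative of $\Lambda$ is
$$(\dot r,\dot\tau)\mapsto\Big(I+\sum_{g\in S}\tau_gM_g\Big)\dot r+\sum_{g\in S}\dot\tau_gM_gr .$$
Split the image into its tangent and normal parts. The derivative is then block triangular. One diagonal block is $I+C_S$, and the other is an invertible matrix depending only on $r$. Hence $\Lambda$ is a diffeomorphism onto an open set.

On that set put $F_A=\sum_{g\in A}\tau_gM_gr$. In the coordinates $(r,\tau)$, the map $y\mapsto y_x$ multiplies $\tau_g$ by $x$ for $g\in A$ and fixes everything else. This proves (a). Since the uniqueness condition depends only on $(r,S)$, it also proves the statements about $\mathcal E_S$.

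By the chain rule, the Jacobian $H$ of $F_A$ satisfies
$$\det(I+(x-1)H)=x^{|A|}\,\frac{\det(I+C_S+(x-1)C_A)}{\det(I+C_S)}=x^{|A|}\det(I+(x-1)B_A).$$
This polynomial identity determines the eigenvalues. Finally, $0\preceq B_A\preceq I$, which gives (b). □

The divergence of $F_A$ is therefore additive over effects:
$$D_A=\sum_{g\in A}D_g,\qquad D_g=1+\operatorname{tr}\big[(I+C_S)^{-1}C_{\{g\}}\big]. \tag{2.1}$$
The fit agrees with $F_S$ on $\mathcal E_S$, so $D_S$ is its divergence almost everywhere on that set. For an orthonormal design with groups of size $l_g$, (2.1) becomes $D_g=1+(l_g-1)\|\hat\phi_g\|/\|X_g^TY\|$, the formula of Yuan and Lin [22].

### 2.3 The distribution along a ray

For a radial field, let $O'$ be the set of points of differentiability. For $y\in O'$, put
$$p_y(x)=\det(I+(x-1)H(y))=\prod_{i=1}^n(1-h_i+h_ix).$$

**Lemma 3.** *The set $O'$ is a union of rays, and the eigenvalues at $y_x$ are*
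$$h_i(x)=\frac{xh_i}{1-h_i+h_ix}. \tag{2.2}$$
*Let $Y$ have a continuous density $f$ such that $c(y)=\int_0^\infty f(y_x)p_y(x)\,dx/x$ is finite on $O'$. Condition on $Y\in O$ and on the ray through $Y$, and let $y$ be any point of this ray. Then $Y$ has the law of $y_\xi$, where $\xi$ has density*
$$\frac{f(y_x)\,p_y(x)}{x\,c(y)},\qquad x>0. \tag{2.3}$$

*Proof.* The map $y\mapsto y_x$ is a locally Lipschitz bijection of $O$, with inverse $y\mapsto y_{1/x}$. At $y\in O'$ its derivative $I+(x-1)H$ is invertible by (b), so its inverse is differentiable at $y_x$. Since $F(v)=xF(v_{1/x})$, the field is differentiable at $y_x$, with Jacobian $xH(I+(x-1)H)^{-1}$. This gives (2.2), and also
$$p_y(xx')=p_y(x)\,p_{y_x}(x'). \tag{2.4}$$

Let $\omega$ be the indicator of $[1,e]$, so that $\int_0^\infty\omega(\|F(v)\|/x)\,dx/x=1$ for every $v\in O$. Insert this identity in the integral of a Borel function $g\ge0$, apply Tonelli's theorem, and substitute $v=y_x$ for each fixed $x$. We obtain
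$$\int_Og(v)\,dv=\int_{O'}\omega(\|F(y)\|)\int_0^\infty g(y_x)\,p_y(x)\,\frac{dx}x\,dy. \tag{2.5}$$

For bounded $g\ge 0$, let $\bar g(y)$ be the mean of $g(y_\xi)$ under (2.3), with $\bar g=0$ on rays where $f$ vanishes. By (2.4), $\bar g$ is constant on rays. Let $b\ge0$ be any Borel function that is constant on rays. Applying (2.5) to $gbf$ and to $\bar gbf$ gives the same right side. Hence $\bar g(Y)$ is the conditional expectation of $g(Y)$. □

## 3 The degrees of freedom

We treat two cases together.

- **Case I.** The penalty is homogeneous, $\mathcal E=\{\widehat Y\neq0\}$, and $F=\widehat Y$.
- **Case II.** The estimator is the group LASSO, and $\mathcal E$ is the event that the solution is unique and nonzero. Its support is $S$. A nonempty set $A\subseteq S$ is chosen by any Borel rule based on $(r,S)$, and $F=\sum_{g\in A}X_g\hat\phi_g$.

In Case II, for instance, $A$ may be one selected interaction or all of them.

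We assume $P(\mathcal E)>0$, and all probability statements in Theorem 1 and its corollaries are conditional on $\mathcal E$. Let $\mathcal G$ be the $\sigma$-field generated by the ray through $Y$, together with $(S,A)$ in Case II. By Lemmas 1 and 2, the residual and the selected model are $\mathcal G$-measurable. If Case I has several solutions, the selected model means the collection of their supports.

Let $h_1=1,h_2,\dots,h_n$ be the eigenvalues from Lemma 1 or Lemma 2, and define
$$W=\frac{\langle Y-\mu,F\rangle}{\sigma^2},\qquad T=\frac{\|F\|^2}{\sigma^2},\qquad D=\sum_ih_i,\qquad V=T+\sum_ih_i^2 .$$
Only $W$ depends on $\mu$, and $V>1$. For real $w$, put
$$U(w)=\frac{\int_0^\infty k_w(t)\,dt}{\int_{-1}^\infty k_w(t)\,dt},\qquad k_w(t)=e^{-wt-Tt^2/2}\prod_{i\ge2}(1+th_i). \tag{3.1}$$

### 3.1 The exact law

We need one comparison with the normal distribution.

**Lemma 4.** *Let $e^{-\psi}$ be a probability density on $(l,\infty)$, where $-\infty\le l<0$ and $\psi$ is twice continuously differentiable. Put $a=\psi'(0)$ and $\kappa=\psi''(0)$, and assume $\kappa>0$. Let $u$ be the mass of $(0,\infty)$.*

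(i) *If $\psi''\le\kappa$ to the right of $0$ and $\psi''\ge\kappa$ to the left, then $1-u\le\Phi(a/\sqrt\kappa)$.*

(ii) *If $l=-\infty$ and the two inequalities are reversed, then $1-u\ge\Phi(a/\sqrt\kappa)$.*

*Proof.* In (i), Taylor's formula shows that $e^{\psi(0)-\psi(s)}$ is at least $e^{-as-\kappa s^2/2}$ for $s>0$, and at most this value for $s<0$. The ratio $(1-u)/u$ is therefore at most the corresponding ratio for $N(-a/\kappa,1/\kappa)$. That law gives mass $\Phi(a/\sqrt\kappa)$ to the negative half-line. In (ii), both comparisons are reversed. □

**Theorem 1.** *Let $Y\sim N(\mu,\sigma^2I_n)$, with arbitrary $\mu$ and arbitrary fixed $X$. In Case I and in Case II, the following statements hold given $\mathcal E$.*

(i) *Given $\mathcal G$, the variable $U(W)$ is uniform on $(0,1)$. Equivalently, $Z=\Phi^{-1}(1-U(W))$ is standard normal and independent of $\mathcal G$.*

(ii) *Under the conditional law given $\mathcal G$,*
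$$E[W-D\mid\mathcal G]=0,\qquad E[(W-D)^2\mid\mathcal G]=E[V\mid\mathcal G].$$

(iii) *Almost surely,*
$$Z\sqrt{V-1}-1\;\le\;W-D\;\le\;\tfrac12Z^2+Z\sqrt{V+\tfrac14Z^2}. \tag{3.2}$$

*Proof.* In Case II, partition $\mathcal E$ according to the finitely many values of $(S,A)$. By Lemma 2, each part is a Borel union of rays of the corresponding field $F_A$. Lemma 3 therefore applies in both cases.

Fix a point $y$ on the observed ray, and let $W,T,D,V,h_i$ denote the values at $y$. With $t=x-1$, the normal density satisfies
$$f(y_x)/f(y)=e^{-Wt-Tt^2/2}.$$
Since $h_1=1$, (2.3) shows that $\xi-1$ has density proportional to $k_W$ on $(-1,\infty)$.

(i) We have $\|F(y_\xi)\|=\xi\|F(y)\|$. So $U(W)=P(\xi>1)$ is the conditional survival function of $\|F(Y)\|$, evaluated at $\|F(y)\|$. This survival function is continuous and does not depend on the choice of $y$ on the ray. The probability integral transform proves (i).

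(ii) The variable $\log\xi$ has density $e^{-\Psi(s)}$, where, with $x=e^s$,
$$\Psi(s)=(x-1)W+\tfrac12(x-1)^2T-\sum_i\log(1-h_i+h_ix)+\text{const}.$$
At $y_x$, the values of $W$ and $T$ are $x(W+(x-1)T)$ and $x^2T$, and the eigenvalues are given by (2.2). Also, $dh_i(x)/ds=h_i(x)(1-h_i(x))$. Differentiation gives
$$\Psi'(s)=(W-D)(y_x),\qquad \Psi''(s)=\Psi'(s)+V(y_x). \tag{3.3}$$
The density is $O(x)$ as $x\to0$, because $h_1=1$. It has a Gaussian tail as $x\to\infty$, because $T>0$. Integration by parts thus gives $E\Psi'=0$ and $E(\Psi')^2=E\Psi''$. Together with (3.3), these are the two identities.

(iii) Put $\Delta=W-D$. First use the variable $t$, with $\psi=-\log k_W+\text{const}$. Then
$$\psi'(0)=\Delta+1,\qquad \psi''(t)=T+\sum_{i\ge2}\frac{h_i^2}{(1+th_i)^2}.$$
The second derivative is nonincreasing and equals $V-1$ at zero. Lemma 4(i) gives $Z\le(\Delta+1)/\sqrt{V-1}$, which is the lower bound in (3.2).

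Next use the variable $s$. We have $\Psi'(0)=\Delta$ and $\Psi''(s)=x\,b(x)$, where
$$b(x)=W-T+2Tx-\sum_i\frac{h_i(1-h_i)}{(1-h_i+h_ix)^2}.$$
The function $b$ is increasing, and $b(1)=\Delta+V$.

Suppose $\Delta+V>0$. Then $xb(x)\ge b(1)$ for $x>1$, and $xb(x)\le xb(1)\le b(1)$ for $x<1$. Lemma 4(ii) gives
$$Z\ge\frac{\Delta}{\sqrt{\Delta+V}}.$$
As a function of $\Delta$, the right side is an increasing bijection from $(-V,\infty)$ onto $\mathbb R$. Its inverse is $z\mapsto\frac12z^2+z\sqrt{V+\frac14z^2}$, which proves the upper bound. This inverse always exceeds $-V$, so the bound also holds when $\Delta+V\le0$. □

In Case I, $W=D=V=0$ almost surely outside $\mathcal E$, and all three variables are integrable to every order. Averaging (ii) therefore recovers (1.1) and (1.2). It also gives both identities conditionally on the selected model alone.

Since $V>1$, the inequalities (3.2) imply
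$$-\frac{1+|Z|}{\sqrt V}\;\le\;\frac{W-D}{\sqrt V}-Z\;\le\;\frac{Z^2}{\sqrt V}. \tag{3.4}$$
Hence the studentized error is asymptotically standard normal along any sequence of problems in Case I or II for which $V\to\infty$ in probability.

The order $V^{-1/2}$ in (3.4) cannot be improved. For least squares of rank $k$ with $\mu=0$, we have $W\sim\chi^2_k$ and $D=k$. At $Z=0$, the error $W-D$ equals the median of $\chi^2_k$ minus $k$, which tends to $-2/3$. The bounds (3.2) place it between $-1$ and $0$.

### 3.2 The loss saved by a set of effects

Deleting $F$ from the fit, without refitting, increases the prediction loss by
$$\Gamma=\|\widehat Y-F-\mu\|^2-\|\widehat Y-\mu\|^2 .$$
The $C_p$ estimate of this quantity is
$$\widehat\Gamma=\|r+F\|^2-\|r\|^2-2\sigma^2D .$$
Expanding the squares gives
$$\widehat\Gamma-\Gamma=2\sigma^2(W-D). \tag{3.5}$$
Every interval for $W$ is thus an interval for $\Gamma$.

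**Corollary 1.** *Let $0<\alpha<1$ and $\zeta=\Phi^{-1}(1-\alpha/2)$. Under the assumptions of Theorem 1, the set*
$$\{w:\alpha/2\le U(w)\le1-\alpha/2\}$$
*is an interval which contains $W$ with probability exactly $1-\alpha$, given $\mathcal G$. It is contained in*
$$\Big[\,D-1-\zeta\sqrt{V-1},\ \ D+\tfrac12\zeta^2+\zeta\sqrt{V+\tfrac14\zeta^2}\,\Big].$$

*Proof.* Increasing $w$ lowers $k_w$ on $t>0$ and raises it on $t<0$. So $U$ is continuous and decreasing, and the set is an interval. Its coverage follows from Theorem 1(i).

The proof of Theorem 1(iii) is deterministic and applies to any real $w$ in place of $W$. Both bounds in (3.2) increase with $Z$, which gives the containment. □

The interval for $\Gamma$ has length at most $2\sigma^2(1+\zeta^2+2\zeta\sqrt V)$.

### 3.3 Unknown variance

Suppose that $L$ is a known subspace of dimension $\nu\ge3$, orthogonal to $\mu$ and to the columns of $X$. In a replicated factorial design, $L$ may be the space of within-cell contrasts. Let $R=\|\Pi_LY\|^2$ be the pure error sum of squares. Define $U^*(w)$ as in (3.1), with $k_w$ replaced by
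$$k_w^*(t)=\big(R-2wt-\|F\|^2t^2\big)_+^{\nu/2-1}\prod_{i\ge2}(1+th_i).$$
This function does not involve $\sigma$.

**Corollary 2.** *Let $Y-\mu$ have any spherically symmetric density. In Case II, let $A$ depend only on $S$. Then $U^*(\langle Y-\mu,F\rangle)$ is uniform on $(0,1)$, given $\mathcal E$ and the selected model. Inverting $U^*$ gives exact intervals for $\langle Y-\mu,F\rangle$, and hence for*
$$\Gamma=\|r+F\|^2-\|r\|^2-2\langle Y-\mu,F\rangle .$$

*Proof.* The solutions depend on $Y$ only through $Y'=Y-\Pi_LY$. We may therefore regard $F$ as a radial field on $L^\perp$, with the same nonzero eigenvalues.

Given $\|Y-\mu\|^2=\rho$, the vector $Y'$ has a continuous density proportional to $(\rho-\|y'-\mu\|^2)_+^{\nu/2-1}$. Along the ray through $Y'$,
$$\rho-\|Y'+tF-\mu\|^2=R-2t\langle Y-\mu,F\rangle-t^2\|F\|^2 .$$
By Lemma 3 and the proof of Theorem 1(i), the pivot is uniform given $\rho$ and this ray. Now average over both, keeping the selected model fixed. As before, $U^*$ is nonincreasing in $w$, so the confidence sets are intervals. □

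## 4 Limits of the normal approximation

It is natural to ask whether (3.4) extends to all convex penalties, or from the loss saved to the total loss. Neither extension holds.

In this section $\sigma=1$, $F=\widehat Y$, and $H$ is the Jacobian of the fit. Stein's risk estimate, and the unbiased estimate of its mean squared error from [2, Theorem 3.1], are
$$\mathrm{SURE}=\|r\|^2+2D-n,\qquad \widehat R=4\|r\|^2+4\operatorname{tr}H^2-2n .$$

**Theorem 2.**

(i) *There is a sequence of group LASSO problems, with groups of size at most two, for which $\widehat R\to\infty$ in probability and $(\mathrm{SURE}-\|\widehat Y-\mu\|^2)/\widehat R^{1/2}$ converges in law to a variable with nonzero mean.*

(ii) *There is a sequence of such problems with one additional coefficient, carrying a ridge penalty, for which $V\to\infty$ in probability and $(W-D)/\sqrt V$ converges in law to a variable with nonzero mean.*

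*Proof.* The construction lets one noise coordinate decide whether the dual constraints are discs or fine polygons. The two choices give almost the same fit, but different values of $\operatorname{tr}H^2$.

*The design.* Write $Y=(Y_0,Y_1,\dots,Y_m)$ with $Y_0\in\mathbb R$ and $Y_j\in\mathbb R^2$, and put $z=Y-\mu$. Take $\gamma=0$ in (i) and $\gamma=1$ in (ii). Let
$$\mu=((1+\gamma)\sqrt m,0,\dots,0),\qquad \eta=m^{-2},\qquad N=2m^2 .$$
Let $u_1,\dots,u_N$ be equally spaced unit vectors in the plane. The groups are as follows.

- For each $j$, the two coordinate columns of block $j$ form a group with weight $1$.
- For each $(j,k)$, the column with $\eta$ in coordinate $0$, $u_k$ in block $j$, and zeros elsewhere forms a group with weight $1+\eta\sqrt m$.
- If $\gamma=1$, we add the coordinate column $e_0$, with penalty $\phi_0^2/2$.

Let $\mathbb B$ be the unit disc, and let $P_N=\{v:\langle u_k,v\rangle\le1\text{ for all }k\}$ be the circumscribed polygon. By the KKT conditions, $r$ minimizes $\|Y-r\|^2+\gamma r_0^2$ subject to
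$$r_j\in\mathbb B\cap aP_N\quad(j=1,\dots,m),\qquad a=1+\eta(\sqrt m-|r_0|).$$
In particular, $r_j$ is the projection of $Y_j=z_j$ onto $\mathbb B\cap aP_N$.

Comparing the objective with its value at zero gives $\sum_{j,k}|\hat\phi_{jk}|\le\|Y\|^2/2=O_P(m)$. Since $Y_0=(1+\gamma)r_0+\eta\sum_{j,k}\hat\phi_{jk}$, it follows that
$$r_0=\sqrt m+\frac{z_0}{1+\gamma}+O_P(m^{-1}).$$
The circumradius of $P_N$ is $1+O(m^{-4})$. Hence, with probability tending to one, $|a-1|\le\delta:=m^{-3/2}$ and one of the following holds.

- We have $z_0<0$, and $\mathbb B$ lies in the interior of $aP_N$.
- We have $z_0>0$, and $aP_N$ lies in the interior of $\mathbb B$.

*The two regimes.* For a closed convex set $C$ in the plane, let $f_C(v)=v-\Pi_C(v)$, with Jacobian $H_C$.

In the first regime the problem separates locally. The matrix $H$ is block diagonal, with blocks $\gamma/2$ and $H_{\mathbb B}(z_j)$.

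In the second regime it is locally polyhedral. Let $k_j(a)$ be $0$, $1$ or $2$ according as $z_j$ projects to the interior, an edge or a vertex of $aP_N$. There are $\sum_jk_j(a)$ active constraints, and they are linearly independent. If $Q$ is an orthonormal basis of their null space, then almost surely
$$H=I-Q\big(Q^T(I+\gamma e_0e_0^T)Q\big)^{-1}Q^T .$$
Thus $\operatorname{tr}H$ and $\operatorname{tr}H^2$ both differ from $\sum_jk_j(a)$ by at most one.

We next replace $a$ by $1$. The identity $\Pi_{aP_N}(v)=a\Pi_{P_N}(v/a)$ shows that this projection is Lipschitz in $a$ near $1$, with constant $O(1+\|v\|)$ uniformly in $N$. Also, $k_j(a)$ is nonincreasing in $a$, because each vertex of $P_N$ belongs to its own normal cone. For fixed $a$, Stein's formula gives $Ek_j(a)=E\langle z_j,f_{aP_N}(z_j)\rangle$. Consequently,
$$E\sum_j\big[k_j(1-\delta)-k_j(1+\delta)\big]=O(m\delta)\to0 .$$
Replacing $a$ by $1$ therefore changes $\sum_jk_j(a)$ by $o_P(1)$. By the Lipschitz bound, the same is true of the sums of squared norms and inner products below.

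So in each regime the blocks contribute sums of independent, identically distributed terms, independent of $z_0$. They correspond to $C=\mathbb B$ when $z_0<0$, and to $C=P_N$ when $z_0>0$.

As $N\to\infty$, we have $f_{P_N}\to f_{\mathbb B}$ pointwise, with $\|f_{P_N}(v)\|\le\|v\|$. Since $H_{P_N}$ is a projector,
$$E\operatorname{tr}H_{P_N}^2=E\langle z_1,f_{P_N}(z_1)\rangle\ \longrightarrow\ b_+:=E\operatorname{tr}H_{\mathbb B}.$$
Outside the disc, $H_{\mathbb B}$ has eigenvalues $1$ and $1-1/\|z_1\|$. Hence $b_-:=E\operatorname{tr}H_{\mathbb B}^2<b_+$.

*The limits.* In (i), write
$$\mathrm{SURE}-\|\widehat Y-\mu\|^2=2\langle z,r\rangle-\|z\|^2+2D-n .$$
Coordinate $0$ contributes $2\sqrt m\,z_0+O_P(1)$. Each block contributes a term with mean zero. By the unbiasedness of $\widehat R$ in dimension two, its variance tends to $4s_\pm^2$, where
$$s_\pm^2=E\|\Pi_{\mathbb B}(z_1)\|^2+b_\pm-1$$
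and the sign is that of $z_0$. The law of large numbers gives $\widehat R/m=4(1+s_\pm^2)+o_P(1)$.

In (ii), coordinate $0$ contributes $\sqrt m\,z_0+O_P(1)$ to $W-D$. Each block contributes a term with mean zero. By (1.2), its variance tends to
$$s_\pm^2=E\|f_{\mathbb B}(z_1)\|^2+b_\pm .$$
Here $V/m=1+s_\pm^2+o_P(1)$.

The block terms have uniformly bounded fourth moments, so Lyapunov's theorem applies. In both parts, the studentized error converges in law to
$$\frac{Z_0+s(Z_0)Z_1}{\sqrt{1+s(Z_0)^2}},$$
where $Z_0,Z_1$ are independent standard normal variables and $s(Z_0)=s_\pm$ according to the sign of $Z_0$. The mean of this limit is
$$\frac1{\sqrt{2\pi}}\left(\frac1{\sqrt{1+s_+^2}}-\frac1{\sqrt{1+s_-^2}}\right)<0 .\qquad\square$$

## 5 Discussion

The geometry behind Lemmas 2 and 3 is not new. The determinant along a normal ray goes back to Weyl's tube formula [21]. Related determinants appear in the Kac–Rice tests of Taylor, Loftus and Tibshirani [18]. They also appear in the selective densities of Tian Harris et al. [19] and Panigrahi, MacDonald and Kessler [16], which use a similar parametrization of the group LASSO.

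Conditioning on a line to obtain a pivot is the method of Lee et al. [12]. Yang et al. [13] applied it to directional effects of selected groups. Al Mohamad et al. [1] and Cox and Shi [6] used radial conditioning for tests of polyhedral hypotheses. The form of (3.2) resembles Tusnády's inequality for the binomial distribution [5].

Our contribution starts from the identity (3.3). When the fit, or a part of it, is rescaled, the score of the conditional law is exactly the error of the degrees of freedom estimate. This yields the conditional forms of (1.1) and (1.2), and the two convexity comparisons that prove (3.2).

The results of [2, 3] concern a wider class of estimators. Within the homogeneous class, Theorem 1 gives the whole conditional distribution. It allows the two terms of $V$ to have any relative size, and it does not require $V$ to concentrate.

Selective intervals for normalized contrasts can have infinite expected length [11]. The intervals of Corollary 1 have an explicit length bound, because their target is weighted by the size of the fitted effect.

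## 6 Conclusion

### 6.1 What is gained in a factorial experiment?

When the group LASSO solution is unique, each selected main effect and interaction receives its own degrees of freedom (2.1), and these add up to the usual estimate. Each selected set of effects receives an exact interval for the prediction loss it saves. The computation needs one fit, the eigenvalues of $B_A$, and one-dimensional integration. The outer interval in Corollary 1 needs only $\|F\|$ and two traces.

### 6.2 What is not covered?

The tuning parameter must be fixed in advance. For a finite grid, one may apply a Bonferroni correction to the intervals of Case I.

The thesis [15] enforces uniqueness by a small elastic net term [10], written as extra rows of the design with zero responses. Theorem 1 covers its problem (3.2.5) without that term. It also covers the augmented problem if the appended zeros are replaced by independent $N(0,\sigma^2)$ draws. We do not claim it for the augmented problem with zeros, and Theorem 2(ii) rules out an extension to all convex penalties.
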